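\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,times}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\Diag}{\mathop{\rm Diag}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{The bias-variance expansion for logistic regression\\ under a sharp leverage condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The excess risk of $\ell_2$-regularized logistic regression is known to match that of a weighted ridge regression when the product of the maximal leverage and the effective dimension is small. We show that, for every fixed design, the effective dimension in this condition can be replaced by the logarithm of the smaller of two numbers: the effective dimension itself and $R^2/(n\lambda)$, where $R$ is the radius of the $n$ inputs and $\lambda$ is the regularization parameter. In particular, no condition on the dimension or on the spectrum is needed once $n\lambda/R^2$ exceeds a constant. The only other requirement is that the linearized bias of the logits stay below one. We give two-sided bounds, in probability and in expectation. Examples show that the leverage condition and the three terms of the remainder are optimal up to constants, and that the threshold on the bias is exact.
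\end{abstract}

\section{Introduction}

For ridge regression with a fixed design, the expected excess risk is the sum of an explicit bias term and an explicit variance term. The same formula is obtained for logistic regression if the loss is replaced by its second-order expansion at the generating vector. It is then natural to ask for which designs, and for which amounts of regularization, this replacement gives the correct risk.

Bach~\cite[Theorem 2]{bach} gave a non-asymptotic answer by means of a modified notion of self-concordance. With the notation recalled in Section~\ref{sec:log}, he showed that the excess risk is $\frac12(b_2+d_2/n)$, up to random fluctuations and a relative error of order $\kappa$. The number $\kappa^2$ is at least the product of $R^2/(n\lambda)$ and the effective dimension $d_2$.

This product has a geometric origin. Self-concordance compares the Hessians at two vectors whose predictions are uniformly close, and it is applied on a whole ellipsoid containing the estimator. The largest squared change of a prediction over that ellipsoid is the maximal leverage $h$ times the effective dimension. For $p$ covariates and negligible regularization, $h$ is at least of order $p/n$, and so $n$ has to be at least of order $p^2$. Products of the same kind appear in the later analyses~\cite{marteau,jun,spokoiny}. Sample sizes close to $p$ have been reached under regularity assumptions on the design~\cite{ostrovskii,clm,spokoiny}.

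In this paper, we prove the expansion for an arbitrary fixed design under the condition
$$
h\,\log\Big(e+\min\Big\{d_2,\frac{R^2}{n\lambda}\Big\}\Big)\le c,
$$
together with a constant bound on the linearized bias of the logits. Since $h\le R^2/(n\lambda)$, the displayed condition holds as soon as $n\lambda/R^2$ is larger than a constant. The remainder also improves: for the variance term, the relative error is of order $h$, where $\kappa$ is at least $(hd_2)^{1/2}$.

The proof does not attempt to control all the predictions of the estimator. We look instead for a bounded \emph{dual} vector close to the one given by the Newton step. In Section~\ref{sec:dual}, we show that such a vector is enough to expand the risk, and we construct it with a random walk. Section~\ref{sec:L2} contains the main theorems, the comparison with earlier work, and the examples showing optimality. All proofs are in the appendices.

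\paragraph{Notation.}
We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the usual norms, $e_k$ for the canonical basis vectors, and $\preccurlyeq$ for the positive semi-definite order. Given positive weights $s_1,\dots,s_n$, we let $\langle v,v'\rangle_s=\sum_i s_iv_iv_i'$, $\|v\|_s^2=\langle v,v\rangle_s$, and $s(F)=\sum_{i\in F}s_i$ for $F\subset\{1,\dots,n\}$. A number $\rho\in(0,1/4]$ is fixed throughout. Outside Appendix~\ref{app:lower}, the constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $\rho$.

\section{Logistic regression with a fixed design}
\label{sec:log}

The setting is that of~\cite[Section 4.3]{bach}. The inputs $x_1,\dots,x_n\in\rb^p$ are deterministic and form the rows of a non-zero matrix $X$. The outputs are $y_i\in\{-1,1\}$, and $\sigma(x)=(1+e^{-x})^{-1}$. We assume:
\begin{itemize}
\item[\textbf{(A1)}] \emph{Independence}: $y_1,\dots,y_n$ are independent.
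\item[\textbf{(A2)}] \emph{Bounded inputs}: $\|x_i\|_2\le R$ for all $i$.
\item[\textbf{(A3)}] \emph{Well-specified model}: $\mu_i=\P(y_i=1)=\sigma(w_0^\top x_i)$ for some $w_0\in\rb^p$.
\end{itemize}
Let $\hat J_0(w)=\frac1n\sum_i\log(1+e^{-y_iw^\top x_i})$ and $J_0(w)=\E\hat J_0(w)$. The estimator $\hat w_\lambda$ minimizes $\hat J_\lambda(w)=\hat J_0(w)+\frac\lambda2\|w\|_2^2$. The noise $\varepsilon_i=y_i/2-\E(y_i/2)$ has variance $s_i=\mu_i(1-\mu_i)$, and we let $S=\Diag(s)$ and $Q=\frac1nX^\top SX$. We allow $\lambda=0$ if $Q$ is invertible. The degrees of freedom and biases of~\cite{bach} are
\begin{align*}
d_1&=\tr Q(Q+\lambda I)^{-1}, & b_1&=\lambda^2w_0^\top(Q+\lambda I)^{-1}w_0,\\
d_2&=\tr Q^2(Q+\lambda I)^{-2}, & b_2&=\lambda^2w_0^\top Q(Q+\lambda I)^{-2}w_0 .
\end{align*}

It is convenient to multiply all objectives by $n$, and to write
$$
\Lambda=n\lambda,\quad H=X^\top SX+\Lambda I,\quad K=XH^{-1}X^\top,\quad B=nb_2,\quad D=n\big[J_0(\hat w_\lambda)-J_0(w_0)\big].
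$$
The Newton step for $\hat J_\lambda$ at $w_0$ is $\Delta^N=H^{-1}(X^\top\varepsilon-\Lambda w_0)$. It changes the logits by
$$
z=X\Delta^N=\xi+m,\qquad\mbox{where}\quad \xi=K\varepsilon,\quad m=-\Lambda XH^{-1}w_0 .
$$
We have $\E\|\xi\|_s^2=d_2$ and $\|m\|_s^2=B$. Our conditions and bounds involve
$$
h=\max_iK_{ii},\qquad \tau=\frac{R^2}{n\lambda},\qquad \beta=\|m\|_\infty,\qquad
\bar\beta=\bigg(\frac{\sum_is_im_i^4}{\sum_is_im_i^2}\bigg)^{1/2},
$$
with $\tau=+\infty$ if $\lambda=0$ and $\bar\beta=0$ if $m=0$. We call $h$ the maximal \emph{leverage}. We always have $h\le\tau$ and $\bar\beta\le\beta$. The last assumption is:
\begin{itemize}
\item[\textbf{(A4)}] \emph{Linearized bias below one}: $\beta\le1-2\rho$.
\end{itemize}
If $\beta\le1/2$, one may take $\rho=1/4$, and all constants below are then universal.

\section{Dual vectors and Newton's method}
\label{sec:dual}

The dual variables of logistic regression are the fitted probabilities. The Newton step proposes the values $\mu_i+s_iz_i$, which lie in $(0,1)$ when $|z_i|<1$. Under our assumptions, some coordinates of $z$ may violate this bound. We therefore measure the cost of moving a vector $v\in\rb^n$ into a small cube:
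\begin{equation}
\label{eq:Gamma}
\Gamma(v)=\min\Big\{\|v-\alpha\|_s^2+\Lambda\|r\|_2^2\ :\ \|\alpha\|_\infty\le\rho,\ \ X^\top S(v-\alpha)=\Lambda r\Big\}.
\end{equation}
The minimum is over $(\alpha,r)\in\rb^n\times\rb^p$. It is $+\infty$ if no pair is feasible, which can only happen for $\lambda=0$. We also use the tail sum
$$
T(v)=\sum_{i=1}^ns_i\,e^{4|v_i|}\,1_{|v_i|>\rho/2}.
$$
Both functions are applied to $\xi$ and to its smoothed version $\zeta=KS\xi$.

\subsection{A deterministic expansion}

Fix a function $\chi$ of class $C^2$ on $\rb$, with $|\chi|\le1$, $|\chi'|\le1$, $\chi''$ bounded, and $\chi(x)=x$ for $|x|\le1/4$. With $\vartheta_i=1-2\mu_i$, define the truncated cubic and quartic forms
\begin{align*}
P_3(v)&=\sum_is_i\vartheta_i\Big[\tfrac16\chi(v_i)^3-\tfrac12\chi(v_i)^2\chi\big((KSv)_i\big)\Big],\\
P_4(v)&=\sum_is_i\Big[\chi(v_i)^4+\chi\big((KSv)_i\big)^4\Big].
\end{align*}
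The next proposition, proved in Appendix~\ref{app:opt}, holds for every realization of the outputs. It places no restriction on the Newton decrement.

\begin{proposition}[Expansion from bounded dual vectors]
\label{prop:det}
Assume \textbf{(A3)} and \textbf{(A4)}, and that $G=\Gamma(\xi)+\Gamma(\zeta)+T(\xi)+T(\zeta)$ is finite. Then $\hat J_\lambda$ has a unique minimizer and, with $M=P_4(\xi)+\bar\beta^2B+G$,
\begin{equation}
\label{eq:det}
\Big|D-\tfrac12\|z\|_s^2-P_3(\xi)\Big|\lesssim M+\sqrt{BM}+\|\xi\|_s\sqrt G .
\end{equation}
\end{proposition}

\subsection{Existence of bounded dual vectors}

It remains to show that $G$ is small. This is the purpose of the next proposition, proved in Appendix~\ref{app:walk}.

\begin{proposition}[Cost of the correction]
\label{prop:walk}
Assume \textbf{(A1)}--\textbf{(A3)} and let $\eta=\exp(-\rho^2/(300h))$. There is $h_0>0$, depending only on $\rho$, such that if $h\le h_0$, then for $v\in\{\xi,\zeta\}$:
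\begin{itemize}
\item[(a)] $\E\,T(v)\le\eta^4d_2$;
\item[(b)] $\Gamma(v)\le T(v)$ whenever $T(v)\le1$;
\item[(c)] $\E\,\Gamma(v)\le\tau\eta^4d_2$ if $\lambda>0$.
\end{itemize}
\end{proposition}

Parts (a) and (b) cover the case where $h\log d_2$ is small. Part (b) clips $v$ and redistributes the excess, as in one step of the algorithm of Lyubarskii and Vershynin~\cite{lv} for Kashin representations.

Part (c) is what removes the dimension. We release the noise gradually and freeze each coordinate of $\alpha$ when it becomes large, an idea borrowed from the walk of Lovett and Meka~\cite{lm}. Freezing some observations raises the leverage of the others, which could cause more freezing. We prevent this with the reweighting of Cohen et al.~\cite[Theorem 2]{cohen}. Their bound on the reweighted set is in terms of the dimension; Lemma~\ref{lem:weights} bounds it by the weight of the frozen set.

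\section{Regularization by the $\ell_2$-norm}
\label{sec:L2}

\subsection{Generalization performance}

The deterministic part of our remainder is
\begin{equation}
\label{eq:rem}
\mathcal R=h\,\frac{d_2}{n}+\Big(h\,b_2\,\frac{d_2}{n}\Big)^{1/2}+\bar\beta\,b_2
\ \le\ \big(h+\sqrt h+\bar\beta\big)\Big(b_2+\frac{d_2}n\Big).
\end{equation}
The two theorems below are proved in Appendix~\ref{app:main}.

\begin{theorem}[Expansion in probability]
\label{theo:prob}
Assume \textbf{(A1)}--\textbf{(A4)}. There are $c,C>0$, depending only on $\rho$, such that if
\begin{equation}
\label{eq:cond}
h\log\big(e+\min\{d_2,\tau\}\big)\le c,
\end{equation}
then for every $u\in[1,c/h]$, with probability at least $1-9e^{-u}$, the estimator $\hat w_\lambda$ exists and
$$
\bigg|J_0(\hat w_\lambda)-J_0(w_0)-\frac12\Big(b_2+\frac{d_2}n\Big)\bigg|
\le C\bigg[\mathcal R+\Big(b_2+\frac{d_2}n\Big)^{1/2}\sqrt{\frac un}+\frac un\bigg].
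$$
\end{theorem}

\begin{theorem}[Expansion in expectation]
\label{theo:exp}
Assume \textbf{(A1)}--\textbf{(A4)} and $\lambda>0$. There are $c,C>0$, depending only on $\rho$, such that if $h\log(e+\tau)\le c$, then
$$
\bigg|\E J_0(\hat w_\lambda)-J_0(w_0)-\frac12\Big(b_2+\frac{d_2}n\Big)\bigg|\le C\,\mathcal R .
$$
\end{theorem}

\paragraph{Comparison with Bach's theorem.}
Let $\kappa=\tau^{1/2}(d_1+nb_1)(d_2+nb_2)^{-1/2}$. Theorem 2 of~\cite{bach} assumes $\kappa\le1/16$, $v\le1/4$ and $v^3(d_2+nb_2)^{1/2}\le12$. It bounds the error by $(69v+2560\kappa)(b_2+d_2/n)$ at the deviation level $u=v^2(d_2+nb_2)$.

Up to numerical constants, this follows from Theorem~\ref{theo:prob}. Indeed, $d_2\le d_1$ and $b_2\le b_1$ give $\kappa^2\ge h(d_1+nb_1)$, and Cauchy--Schwarz gives $\beta^2\le hnb_1\le\kappa^2$. If $u\ge1$, then $d_2+nb_2\ge16$, so both $hu$ and $h\log(e+d_2)$ are at most $\kappa^2$. For $\kappa$ below a constant, Theorem~\ref{theo:prob} thus applies and gives a relative error $O(v+\sqrt h+\bar\beta)$, which is $O(v+\kappa)$. On the other hand, $\kappa$ can be arbitrarily large under our assumptions. Unlike~\cite{bach}, we do not give numerical values for the constants.

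\paragraph{Relationship to later work.}
The closest two-sided bounds are those of Spokoiny~\cite{spokoiny}, which cover many models beyond logistic regression. They require the effective dimension times the squared norm of the third derivative, taken in the Fisher metric, to be small. For well-spread designs this means $p\ll n$. For $p$ groups of $n/p$ observations with one parameter per group and all logits equal to one, that squared norm is of order $p/n$, and the condition becomes $p^2\ll n$. Theorem~\ref{theo:prob} with $\lambda=0$ covers this design for $n\gtrsim p\log p$.

Marteau-Ferey et al.~\cite{marteau} treat random designs and misspecified models. They obtain upper bounds up to constant factors, for $n$ larger than the degrees of freedom divided by a squared Dikin radius, which is the analogue of $hd_1\lesssim1$. Jun et al.~\cite{jun} control individual predictions for fixed designs, under a condition which implies $hp\le1$; our theorems concern the risk only. The results of~\cite{ostrovskii,clm} for nearly linear sample sizes are upper bounds up to constant factors, for sub-Gaussian or otherwise regular random designs. Chardon et al.~\cite{cpz} allow arbitrary fixed designs and also use the dual form of the likelihood, but they study the likelihood ratio and not the excess risk.

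\paragraph{Conditions for asymptotic equivalence.}
If $n\lambda/R^2\to\infty$ and $\beta\to0$, then Theorem~\ref{theo:exp} gives
$$
\E J_0(\hat w_\lambda)-J_0(w_0)=\frac{1+o(1)}2\Big(b_2+\frac{d_2}n\Big),
$$
whatever the dimension and the design. By Theorem~\ref{theo:prob}, the same holds in probability if moreover $d_2+nb_2\to\infty$. For example, under the source condition $w_0=Q^av$ with $a\in(0,1]$, we have $\beta\le R\lambda^a\|v\|_2$. For fixed $a$ and bounded $R$ and $\|v\|_2$, the equivalence then holds on the whole range $1/n\ll\lambda\ll1$, whereas $\kappa\to0$ requires $n\lambda\gg R^2d_1$. Kernel methods are included by taking for $X$ a square root of the kernel matrix.

\paragraph{Maximum likelihood.}
For $\lambda=0$, we have $m=0$ and $d_2=p$. If $h\log(e+p)\le c$, the maximum likelihood estimator exists and has excess risk
$$
\frac p{2n}\Big[1+O\Big(h+\sqrt{u/p}+u/p\Big)\Big]
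$$
with probability at least $1-9e^{-u}$, for $1\le u\le c/h$. When $h$ is of order $p/n$, the deterministic relative error is thus $O(p/n)$, to be compared with $(hd_2)^{1/2}$, which is of order $p/\sqrt n$.

\subsection{Optimality}

The following theorem, proved in Appendix~\ref{app:lower}, examines in turn the leverage condition, the bias condition and the remainder. All its examples satisfy \textbf{(A1)}--\textbf{(A3)}.

\begin{theorem}[Lower bounds]
\label{theo:lower}
\mbox{}
\begin{itemize}
\item[(a)] For all integers $N\ge2$ and $p\ge4^N$ and all finite $\tau\ge16^N$, there is a problem with these values of $p$ and $\tau$, with $w_0=0$ and $4/N\le h\le4/(N-1)$, such that with probability at least $1-2^{2-N}$,
$$
J_0(\hat w_\lambda)-J_0(w_0)\ge\frac{2^N}{24}\,\frac{d_2}n .
$$
\item[(b)] For every $\beta_0>1$, there is a sequence of problems with $p=\tau=2$, $h\to0$ and $\beta\le\beta_0$, along which the ratio of the excess risk to $b_2+d_2/n$ tends to infinity in probability.
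\item[(c)] For each of the three terms of $\mathcal R$, there is a sequence of problems with $\tau\le1$, $h\to0$ and $\beta\to0$, along which this term dominates the other two and the left-hand side in Theorem~\ref{theo:exp} is at least a positive constant times $\mathcal R$.
\end{itemize}
\end{theorem}

In (a), take $p=4^N$ or $\tau=16^N$. The left-hand side of \eq{cond} is then at most $4\log16+o(1)<12$ as $N\to\infty$. Hence, if $c$ is replaced by $12$, the expansion may fail even to give the order of the risk. Part (b) shows that the threshold one in \textbf{(A4)} cannot be raised; we make no claim about the boundary case $\beta=1$.

The range of $u$ also has the right order. For $p=1$, $x_i=1$, $w_0=0$ and $\lambda=0$, the estimator fails to exist with probability $2^{1-4/h}$.

\section{Conclusion}

We have determined, up to a constant, the leverage condition under which the ridge formula gives the excess risk of $\ell_2$-regularized logistic regression for every fixed design, together with the order of the remainder. Self-concordance is used only for univariate functions, and the multivariate part of the argument is the construction of a bounded dual vector.

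Several questions remain. We do not know the best constant in \eq{cond}. We have not treated the data-driven criterion of~\cite[Theorem 3]{bach}, which involves the Hessian at the estimator. Finally, the definition of $\Gamma$ makes sense for other generalized linear models, and it would be interesting to know for which of them the same condition is sufficient.

\appendix

\section{Proofs of optimization results}
\label{app:opt}

We first record some facts used in all appendices. The eigenvalues of $H^{-1/2}X^\top SXH^{-1/2}$, and hence those of $S^{1/2}KS^{1/2}$, lie in $[0,1]$. Therefore
\begin{equation}
\label{eq:contract}
\|KSv\|_s\le\|v\|_s,\qquad 0\preccurlyeq(KSK)S(KSK)\preccurlyeq KSK\preccurlyeq K .
\end{equation}
In particular, all entries of $K$ and $KSK$ are at most $h$ in absolute value. With $\nu_i=(KSK)_{ii}=\|Ke_i\|_s^2$, we also have
\begin{equation}
\label{eq:nu}
\E\zeta_i^2\le\E\xi_i^2=\nu_i\le h,\qquad\sum_is_i\nu_i=d_2 .
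\end{equation}
Let $\phi_i(x)=\log(1-\mu_i+\mu_ie^x)-\mu_ix$. Then $\phi_i(0)=\phi_i'(0)=0$, $\phi_i''(0)=s_i$, and
$$
n\big[J_0(w_0+\Delta)-J_0(w_0)\big]=\sum_i\phi_i(x_i^\top\Delta),\qquad n\hat J_0(w)=nJ_0(w)-\varepsilon^\top Xw .
$$
Since $\phi_i'(x)=\sigma(w_0^\top x_i+x)-\mu_i$, we have $|\phi_i'''|\le\phi_i''$, the inequality on which~\cite{bach} is based.

\subsection{Univariate functions}

We fix an index $i$ and drop it from the notation.

\begin{lemma}
\label{lem:uni}
Let $|a|\le1-\rho$, $t=\log(1+(1-\mu)a)-\log(1-\mu a)$, and $g(\omega)=\phi'(t+\omega)-\phi'(t)$. Then $\phi'(t)=sa$,
\begin{equation}
\label{eq:u0}
t=a-\tfrac12\vartheta a^2+O(|a|^3),\qquad\phi(t)=s\big[\tfrac12a^2-\tfrac13\vartheta a^3+O(a^4)\big],
\end{equation}
and for all $\omega,x\in\rb$,
\begin{align}
\label{eq:u1} 0\le\phi(t+\omega)-\phi(t)-sa\omega&\le\omega g(\omega),\\
\label{eq:u2} s\min\{\omega^2,|\omega|\}&\lesssim\omega g(\omega),\\
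\label{eq:u3} |xg(\omega)|&\le\tfrac12\omega g(\omega)+O\big(sx^2e^{2|x|}\big),\\
\label{eq:u4} |g(\omega)-s\omega|&\le\omega g(\omega)+s|a\omega| .
\end{align}
\end{lemma}
\begin{proof}
We have $1-\mu+\mu e^t=(1-\mu a)^{-1}$. This gives $\phi'(t)=sa$ and
$$
\phi(t)=-\mu\log(1+(1-\mu)a)-(1-\mu)\log(1-\mu a).
$$
The arguments of the logarithms lie in $[\rho,2]$, and expanding them yields \eq{u0}. \eq{u1} follows from convexity.

Since $\log\phi''$ is $1$-Lipschitz and $|t|\lesssim1$, we have $se^{-|\omega|}\lesssim\phi''(t+\omega)\lesssim se^{|\omega|}$. Integrating,
$$
s(1-e^{-|\omega|})\lesssim|g(\omega)|\lesssim s|\omega|e^{|\omega|}.
$$
The lower bound gives \eq{u2}. \eq{u3} is immediate if $|\omega|\ge2|x|$, and follows from the upper bound otherwise.

Finally, integrating $|\phi'''|\le\phi''$ gives $|\phi''(t+x)-s|\le|\phi'(t+x)|$. For $x$ between $0$ and $\omega$, the right-hand side is at most $s|a|+|g(\omega)|$. One more integration gives \eq{u4}.
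\end{proof}

\subsection{Proof of Proposition~\ref{prop:det}}

Let $(\alpha,r)$ and $(\alpha',r')$ attain the minimum in \eq{Gamma} for $\xi$ and $\zeta$ respectively. Let $a=\alpha+m$, so that $\|a\|_\infty\le1-\rho$, and let $t_i$ be associated with $a_i$ as in Lemma~\ref{lem:uni}. Since $\chi(\alpha_i)=\alpha_i$, we have $|\alpha_i-\chi(\xi_i)|\le\min\{2,|\alpha_i-\xi_i|\}$, and similarly for $\alpha'$ and $\zeta$. Hence
\begin{equation}
\label{eq:fourth}
\sum_is_i\big(\alpha_i^4+\alpha_i'^4+m_i^4+a_i^4\big)\lesssim M .
\end{equation}

\paragraph{Existence and optimality condition.}
We have $X^\top\varepsilon-\Lambda w_0=H\Delta^N=X^\top Sa+\Lambda(\Delta^N+r)$. Thus, up to an additive constant, $n\hat J_\lambda(w_0+\Delta)$ equals
$$
\sum_i\big[\phi_i(x_i^\top\Delta)-s_ia_ix_i^\top\Delta\big]+\frac\Lambda2\|\Delta-\Delta^N-r\|_2^2 .
$$
Each function $x\mapsto\phi_i(x)-s_ia_ix$ is strictly convex with minimizer $t_i$, so it tends to $+\infty$ at both ends. Either $\Lambda>0$ or $X$ is injective, and so there is a unique minimizer $\hat\Delta=\hat w_\lambda-w_0$. Let
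$$
\delta=\hat\Delta-\Delta^N,\qquad\omega=X\hat\Delta-t,\qquad f=z-t,\qquad g_i=\phi_i'(t_i+\omega_i)-\phi_i'(t_i).
$$
Then $X\delta=\omega-f$, and the optimality condition is
\begin{equation}
\label{eq:opt}
X^\top g+\Lambda\delta=\Lambda r .
\end{equation}

\paragraph{Distance to the Newton step.}
By \eq{u0},
\begin{equation}
\label{eq:f}
f_i=\xi_i-\alpha_i+\tfrac12\vartheta_ia_i^2+O(|a_i|^3),
\end{equation}
so that $\|f\|_s^2\lesssim M$ and $|f_i|\le|\xi_i|+O(1)$. If $|\xi_i|\le\rho/2$, then $e^{2|f_i|}\lesssim1$. Otherwise we use $f_i^2e^{2|f_i|}\le e^{4|f_i|}\lesssim e^{4|\xi_i|}$. This gives
$$
\sum_is_if_i^2e^{2|f_i|}\lesssim\|f\|_s^2+T(\xi)\lesssim M .
$$
The same argument applies to $\alpha'-\zeta$, with $T(\zeta)$ in place of $T(\xi)$. By \eq{u3},
\begin{equation}
\label{eq:young}
\max\big\{|f^\top g|,\ |(\alpha'-\zeta)^\top g|\big\}\le\tfrac12\omega^\top g+O(M).
\end{equation}
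The inner product of \eq{opt} with $\delta$ is $\omega^\top g+\Lambda\|\delta\|_2^2=f^\top g+\Lambda r^\top\delta$. With \eq{young} and $\Lambda\|r\|_2^2\le G$, we obtain
\begin{equation}
\label{eq:energy}
\omega^\top g+\Lambda\|\delta\|_2^2\lesssim M .
\end{equation}
We now use \eq{u2}, with Cauchy--Schwarz on the indices where $|\omega_i|\le1$. For all $v$ with $\|v\|_\infty\le1$, we get
\begin{equation}
\label{eq:test}
\sum_is_i|v_i\omega_i|\lesssim\|v\|_s\sqrt M+M .
\end{equation}

\paragraph{Expansion of the risk.}
Let $\mathcal E$ denote the right-hand side of \eq{det}. We have $D=\sum_i\phi_i(t_i+\omega_i)$. By Eqs.~(\ref{eq:u0}), (\ref{eq:u1}) and (\ref{eq:energy}), and by \eq{test} with $v=m$,
\begin{equation}
\label{eq:D}
D=\tfrac12\|a\|_s^2-\tfrac13\sum_is_i\vartheta_ia_i^3+\langle\alpha,\omega\rangle_s+O(\mathcal E).
\end{equation}
Since $\|a-z\|_s\le\sqrt G$ and $\|z\|_s\le\|\xi\|_s+\sqrt B$, we have $\|a\|_s^2=\|z\|_s^2+O(\mathcal E)$.

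To compute $\langle\alpha,\omega\rangle_s$, let $\theta=H^{-1}X^\top S\xi$. Then $\zeta=X\theta$ and $X^\top S(\xi-\zeta)=\Lambda\theta$, so that
$$
X^\top S(\alpha-\alpha')=\Lambda(\theta-r+r').
$$
Moreover, \eq{opt} gives $\Lambda\theta^\top\delta=\langle\zeta,\xi-\alpha\rangle_s-\zeta^\top g$. Taking the inner product of the last display with $\delta$, we obtain
\begin{align*}
\langle\alpha,\omega\rangle_s={}&\langle\alpha-\alpha',f\rangle_s+\alpha'^\top(S\omega-g)+(\alpha'-\zeta)^\top g\\
&+\langle\zeta,\xi-\alpha\rangle_s+\Lambda(r'-r)^\top\delta .
\end{align*}
By \eq{u4}, the second term is at most $\omega^\top g+\sum_is_i|\alpha_i'a_i\omega_i|$ in absolute value. This is $O(M)$ by Eqs.~(\ref{eq:fourth}), (\ref{eq:energy}) and (\ref{eq:test}). The third and fifth terms are $O(M)$ by Eqs.~(\ref{eq:young}) and (\ref{eq:energy}). The fourth is at most $\|\xi\|_s\sqrt G$ in absolute value, by \eq{contract}. For the first term, we use Eqs.~(\ref{eq:fourth}) and (\ref{eq:f}), together with $\|\alpha-\alpha'\|_s\le2\|\xi\|_s+2\sqrt G$. Altogether,
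$$
\langle\alpha,\omega\rangle_s=\tfrac12\sum_is_i\vartheta_i(\alpha_i-\alpha_i')a_i^2+O(\mathcal E).
$$

We insert this in \eq{D} and replace $a_i$ by $\alpha_i$ in the cubic terms. The replacement costs at most a constant times $\sum_is_i|m_i|(\alpha_i^2+\alpha_i'^2+m_i^2)\lesssim\sqrt{BM}$. Thus
$$
D=\tfrac12\|z\|_s^2+\sum_is_i\vartheta_i\big[\tfrac16\alpha_i^3-\tfrac12\alpha_i^2\alpha_i'\big]+O(\mathcal E).
$$
On $[-1,1]^2$, the gradient of $(x,x')\mapsto x^3/6-x^2x'/2$ is $O(|x|)$. The last sum therefore differs from $P_3(\xi)$ by at most a constant times
$$
\sum_is_i\big(|\alpha_i|+|\xi_i|\big)\big(|\alpha_i-\xi_i|+|\alpha_i'-\zeta_i|\big)\lesssim\big(\|\xi\|_s+\sqrt G\big)\sqrt G\le\mathcal E,
$$
which proves \eq{det}.

\section{Proof of Proposition~\ref{prop:walk}}
\label{app:walk}

Write $v=KL\varepsilon$, where $L=I$ for $v=\xi$ and $L=SK$ for $v=\zeta$. Let $\gamma=\rho/(16h)$ and $\psi(x)=\cosh(\gamma x)-1$. We have $4h\gamma^2-\gamma\rho/2=-\rho^2/(64h)$, while $\eta^4=e^{-\rho^2/(75h)}$. We may thus choose $h_0\le\rho^2/64$ such that, for $h\le h_0$,
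\begin{equation}
\label{eq:h0}
84\,\gamma^2e^{4h\gamma^2-\gamma\rho/2}\le\eta^4 .
\end{equation}
Then $\gamma\rho/2\ge2$ and $\gamma\ge16$. For $|x|\ge\rho/2$, this gives $\psi(x)\ge\frac14e^{\gamma|x|}\ge\frac14e^{4|x|}e^{(\gamma-4)\rho/2}$. Hence, for all $x$,
\begin{equation}
\label{eq:psi}
e^{4|x|}1_{|x|\ge\rho/2}\le7e^{-\gamma\rho/2}\psi(x).
\end{equation}

\subsection{Tail sums and clipping}

The entries of $\gamma KL$ are at most one in absolute value, and $e^x\le1+x+x^2$ for $|x|\le1$. By independence and \eq{nu}, $\E e^{\pm\gamma v_i}\le e^{\gamma^2\nu_i}$, and so $\E\psi(v_i)\le\gamma^2\nu_ie^{h\gamma^2}$. We sum with weights $s_i$ and apply Eqs.~(\ref{eq:psi}) and (\ref{eq:h0}) to get (a).

For (b), let $v^+$ be the difference between $v$ and its coordinatewise projection onto $[-\rho/2,\rho/2]^n$. Then $\|v^+\|_s^2\le T(v)\le1$. Let $r=H^{-1}X^\top Sv^+$ and $\alpha=v-v^++Xr$. We have $X^\top S(v-\alpha)=\Lambda r$ and
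$$
\|v-\alpha\|_s^2+\Lambda\|r\|_2^2=\|v^+\|_s^2-r^\top Hr\le T(v).
$$
This identity also shows that $r^\top Hr\le1$. Hence $|x_i^\top r|\le\sqrt h\le\rho/2$ for all $i$, and $(\alpha,r)$ is feasible.

\subsection{Reweighting}

From now on, $\Lambda>0$. Define the Euclidean norm $\|v\|_*^2=\|v\|_s^2+\Lambda^{-1}\|X^\top Sv\|_2^2$. Then $\Gamma(v)$ is the squared distance from $v$ to $[-\rho,\rho]^n$ in this norm, and in particular $\Gamma$ is convex. The next lemma gives a substitute for $K$ that leaves a given set of coordinates untouched.

\begin{lemma}
\label{lem:weights}
For each $F\subset\{1,\dots,n\}$, there is a matrix $K^F\in\rb^{n\times n}$, whose rows indexed by $F$ are zero, such that
\begin{equation}
\label{eq:rows}
\max_{i,k}|K^F_{ik}|\le2h,\qquad\max_i\sum_ks_k(K^F_{ik})^2\le2h,\qquad\sum_{i,k}s_is_k(K^F_{ik})^2\le d_2,
\end{equation}
\begin{equation}
\label{eq:cols}
\sum_ks_k\big\|(K^F-K)e_k\big\|_*^2\le3\tau\,s(F).
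\end{equation}
\end{lemma}
\begin{proof}
Set $W_i=0$ for $i\in F$, and choose $W_i\in(0,1]$ for $i\notin F$ so as to minimize
$$
\log\det(\Sigma_W+\Lambda I)-2h\sum_{i\notin F}s_i\log W_i,\qquad\mbox{where }\ \Sigma_W=\sum_iW_is_ix_ix_i^\top .
$$
The minimum is attained, since the first term is bounded and the second tends to $+\infty$ when some $W_i$ tends to zero. Let $A=(\Sigma_W+\Lambda I)^{-1}\succcurlyeq H^{-1}$ and $l_i=x_i^\top Ax_i\ge K_{ii}$. Let $U=\{i:W_i=1\}$ and $V=\{i:0<W_i<1\}$. The first-order conditions give $W_il_i\le2h$ for all $i$, with equality on $V$. Moreover,
$$
\sum_is_iW_il_i=\tr(I-\Lambda A)\le\tr(I-\Lambda H^{-1})=\sum_is_iK_{ii}.
$$
Using $K_{ii}\le h$ on $V\cup F$, we deduce
\begin{equation}
\label{eq:trace}
\sum_{i\in U}s_i(l_i-K_{ii})+h\,s(V)\le h\,s(F),
\end{equation}
where all terms on the left are nonnegative.

Define $K^F_{ik}=W_i\,x_i^\top Ax_k\,1_{k\in U}$. The first bound in \eq{rows} follows from Cauchy--Schwarz. Next,
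$$
\sum_ks_k(K^F_{ik})^2\le W_i\,x_i^\top A\Sigma_WAx_i\le W_il_i\le2h .
$$
Summing the first of these inequalities with weights $s_i$ gives the bound $\tr\Sigma_W^2(\Sigma_W+\Lambda I)^{-2}$. This is at most $d_2$, because $\Sigma_W\preccurlyeq nQ$ implies the same ordering of the sorted eigenvalues.

For \eq{cols}, let $\theta^k=H^{-1}x_k$, so that $Ke_k=X\theta^k$. Suppose that $(\alpha,\theta)$ satisfies $X^\top S\alpha+\Lambda\theta=x_k$. Then $X^\top S(Ke_k-\alpha)=\Lambda(\theta-\theta^k)$, and therefore
$$
\|\alpha-Ke_k\|_*^2=\|\alpha-X\theta^k\|_s^2+\Lambda\|\theta-\theta^k\|_2^2=\|\alpha\|_s^2+\Lambda\|\theta\|_2^2-K_{kk}.
$$
We apply this to $\alpha=K^Fe_k$. For $k\in U$, we take $\theta=Ax_k$, and the right-hand side is at most $l_k-K_{kk}$ since $W_i^2\le W_i$. For $k\notin U$, we have $\alpha=0$ and take $\theta=x_k/\Lambda$, which gives at most $\tau$. By \eq{trace}, the sum in \eq{cols} is at most $h\,s(F)+\tau[s(V)+s(F)]\le3\tau s(F)$.
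\end{proof}

\subsection{The random walk}

\paragraph{Reduction to Poisson noise.}
Let $\pi_k=\min\{\mu_k,1-\mu_k\}\le2s_k$. Up to a deterministic sign, $\varepsilon_k$ is a centered Bernoulli variable with parameter $\pi_k$. Let $\tilde\varepsilon_k(t)$, $t\in[0,1]$, be independent compensated Poisson processes with rates $\pi_k$, multiplied by the same signs.

A convex function $\varphi$ satisfies $\varphi(j)\ge\varphi(0)+j[\varphi(1)-\varphi(0)]$ for all integers $j\ge0$. This gives the classical fact that its mean under a Poisson law is at least its mean under the Bernoulli law with the same parameter. Replacing one coordinate at a time, we get
\begin{equation}
\label{eq:poisson}
\E\,\Gamma(KL\varepsilon)\le\E\,\Gamma\big(KL\tilde\varepsilon(1)\big).
\end{equation}
For both choices of $L$, we have $LSL^\top\preccurlyeq S$. Thus every positive semi-definite quadratic form $\Phi$ satisfies
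\begin{equation}
\label{eq:dom}
\sum_k\pi_k\Phi(Le_k)\le2\sum_ks_k\Phi(e_k).
\end{equation}
Also, all entries of $K^FL$ are at most $2h$ in absolute value. For $L=SK$, this follows from Cauchy--Schwarz, \eq{rows} and $\|Ke_k\|_s^2\le h$.

\paragraph{Construction.}
Define the process
$$
\alpha(t)=\int_{(0,t]}K^{F(t'-)}L\,d\tilde\varepsilon(t'),\qquad F(t)=\big\{i:\ |\alpha_i(t')|\ge\rho/2\ \mbox{for some }t'\le t\big\}.
$$
It is constructed path by path: the noise has finitely many jumps, the set $F(t)$ increases at most $n$ times, and $\alpha$ is affine between these events. The integrand is bounded and predictable, so $\alpha$ is a martingale. A coordinate no longer moves once it has entered $F(t)$, and its jumps are almost surely at most $2h$ in size. Hence $\|\alpha(1)\|_\infty\le\rho/2+2h\le\rho$, and $|\alpha_i(1)|\ge\rho/2$ for $i\in F(1)$.

The vector $\alpha(1)$ thus lies in the cube. By the isometry for compensated Poisson integrals and Eqs.~(\ref{eq:dom}) and (\ref{eq:cols}),
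\begin{align}
\nonumber
\E\,\Gamma\big(KL\tilde\varepsilon(1)\big)&\le\E\big\|\alpha(1)-KL\tilde\varepsilon(1)\big\|_*^2\\
\label{eq:iso}
&=\E\int_0^1\sum_k\pi_k\big\|(K^{F(t)}-K)Le_k\big\|_*^2\,dt\le6\tau\,\E\,s(F(1)).
\end{align}

\paragraph{Weight of the frozen set.}
Let $q_i(t)=\sum_k\pi_k(K^{F(t)}L)_{ik}^2$. By Eqs.~(\ref{eq:dom}) and (\ref{eq:rows}), we have $q_i(t)\le4h$ and $\sum_is_iq_i(t)\le2d_2$. Since $e^{2h\gamma}\le2$, Taylor's formula gives, for $|x'|\le2h$,
$$
\psi(x+x')-\psi(x)-x'\psi'(x)\le\gamma^2x'^2\,[1+\psi(x)].
$$
It\^o's formula for jump processes then yields, for $t\le1$,
$$
\E\psi(\alpha_i(t))\le\gamma^2\int_0^1\E q_i(t')\,dt'+4h\gamma^2\int_0^t\E\psi(\alpha_i(t'))\,dt' .
$$
By Gr\"onwall's lemma, $\sum_is_i\E\psi(\alpha_i(1))\le2\gamma^2e^{4h\gamma^2}d_2$. With \eq{psi}, this gives
$$
\E\,s(F(1))\le14\,\gamma^2e^{4h\gamma^2-\gamma\rho/2}\,d_2 .
$$
Part (c) now follows from Eqs.~(\ref{eq:poisson}), (\ref{eq:iso}) and (\ref{eq:h0}).

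\section{Proof of Theorems~\ref{theo:prob} and~\ref{theo:exp}}
\label{app:main}

We choose $c\le\min\{h_0,\rho^2/300\}$ small enough that $h\le c$ implies $\eta\le h^2\le1/4$. Under the hypothesis of either theorem, $h\le c$ and $e^{c/h}\le1/\eta$.

\paragraph{Moments.}
The variables $\xi_i$ and $\zeta_i$ are linear combinations of the $\varepsilon_k$ with coefficients bounded by $h$, and $\E|\varepsilon_k|^j\le s_k$ for $j\ge2$. By independence and \eq{nu},
$$
|\E\xi_i^3|\le h\nu_i,\qquad|\E\xi_i^2\zeta_i|\le h\nu_i,\qquad\max\{\E\xi_i^4,\E\zeta_i^4\}\le3\nu_i^2+h^2\nu_i\le4h\nu_i .
$$
Since $|\chi(x)|\le|x|$ and $|\chi(x)-x|\lesssim x^2$, we have $|\chi(x)^2\chi(x')-x^2x'|\lesssim x^4+x'^4$. Summing with weights $s_i$, we obtain
\begin{equation}
\label{eq:moments}
|\E P_3(\xi)|+\E P_4(\xi)\lesssim hd_2,\qquad\E\|z\|_s^2=d_2+B .
\end{equation}

\paragraph{Bound in expectation.}
Under the hypothesis of Theorem~\ref{theo:exp}, $\tau\le1/\eta$. Proposition~\ref{prop:walk}(a,c) then gives
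\begin{equation}
\label{eq:EG}
\E G\le4\eta^3d_2\le h^2d_2 .
\end{equation}
Hence $\E M\lesssim hd_2+\bar\beta^2B$. We take expectations in \eq{det} and use Cauchy--Schwarz:
$$
\big|\E D-\tfrac12(d_2+B)\big|\lesssim hd_2+\E M+\sqrt{B\,\E M}+\sqrt{d_2\,\E G}\lesssim hd_2+\sqrt{hd_2B}+\bar\beta B .
$$
The right-hand side is $n\mathcal R$, which proves Theorem~\ref{theo:exp}.

\paragraph{Bound in probability.}
By \eq{cond}, either $\tau\le1/\eta$ or $d_2\le1/\eta$. In the first case, \eq{EG} and Markov's inequality give $\P(G>\eta d_2)\le4\eta^2$. In the second case, Proposition~\ref{prop:walk}(a) shows that $T(\xi)+T(\zeta)\le\eta d_2/2\le1$ with probability at least $1-4\eta^3$. On this event, Proposition~\ref{prop:walk}(b) gives $G\le\eta d_2$. Since $4\eta^2\le\eta\le e^{-u}$, in both cases $G\le h^2d_2$ with probability at least $1-e^{-u}$.

Now consider the four functions of $v\in\rb^n$
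$$
\|v+m\|_s^2,\qquad\|v\|_s^2,\qquad P_3(v)+\|v\|_s^2,\qquad P_4(v).
$$
They are nonnegative, because $|P_3(v)|\le\frac23\|v\|_s^2$. Their second derivatives in a direction $v'$ are $O(\|v'\|_s^2+\|KSv'\|_s^2)$, which is $O(\|v'\|_s^2)$. After division by a constant, Proposition~\ref{prop:conc} in Appendix~\ref{app:conc} applies to each of them. With \eq{moments}, we get, with probability at least $1-8e^{-u}$,
\begin{align*}
\big|\|z\|_s^2-d_2-B\big|&\lesssim\sqrt{(d_2+B)u}+u, & \|\xi\|_s^2&\lesssim d_2+u,\\
|P_3(\xi)|&\lesssim hd_2+\sqrt{d_2u}+u, & P_4(\xi)&\lesssim hd_2+u .
\end{align*}
On the intersection of the two events, we have $M\lesssim hd_2+\bar\beta^2B+u$ and $\|\xi\|_s\sqrt G\lesssim hd_2+u$. Proposition~\ref{prop:det} then shows that $\hat w_\lambda$ exists and that
$$
\big|D-\tfrac12(d_2+B)\big|\lesssim hd_2+\sqrt{hd_2B}+\bar\beta B+\sqrt{(d_2+B)u}+u .
$$
Dividing by $n$ proves Theorem~\ref{theo:prob}.

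\section{Proof of Theorem~\ref{theo:lower}}
\label{app:lower}

\paragraph{Leverage condition.}
For each $j\le p$, take $N-1$ inputs equal to $e_j$ and one input equal to $\tau^{-1/2}e_j$. Let $w_0=0$, $R=1$ and $\Lambda=1/\tau$. Then $H=\frac14(N-1+5/\tau)I$, which gives the bounds on $h$.

The problem separates over $j$. If the $N$ outputs of group $j$ all equal $1$, the $j$-th coordinate $w$ of the estimator solves
$$
(N-1)\sigma(-w)+\tau^{-1/2}\sigma(-\tau^{-1/2}w)=w/\tau .
$$
Thus $x=\tau^{-1/2}w$ satisfies $x\ge\sigma(-x)$, which forces $x\ge1/3$ and $w\ge4^N/3$. Here $\phi_i(w)=\log\cosh(w/2)\ge w/2-\log2$, so the group contributes at least $4^N/12$ to $D$.

The number of such groups is binomial with mean $2^{-N}p\ge2^N$. By Chebyshev's inequality, it is at least half its mean with probability at least $1-2^{2-N}$. In that case, $D\ge2^Np/24\ge2^Nd_2/24$.

\paragraph{Bias condition.}
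Choose $t_0$ such that $\mu=\sigma(t_0)>1/\beta_0$, and let $s=\mu(1-\mu)$. Take $N$ inputs equal to $(1,1)$ and $N'$ inputs equal to $(1,0)$. Let $\Lambda=1$, $R^2=2$ and $w_0=(t_0+\beta_0Ns,\,-\beta_0Ns)$.

For fixed $N$ and $N'\to\infty$, we have $H^{-1}\to e_2e_2^\top/(Ns+1)$. For $N'$ large, it follows that $h\le1/(Ns)$, $\beta\le\beta_0$, and $d_2+B\le2+w_0^\top H^{-1}w_0\le2+\beta_0^2N$.

Let $\bar y$ and $\bar y'$ be the proportions of positive outputs in the two groups. The coordinates $(w_1,w_2)$ of the estimator satisfy
$$
w_2=N\big[\bar y-\sigma(w_1+w_2)\big]\ge-N(1-\bar y),\qquad\big|N'[\sigma(w_1)-\bar y']+w_1\big|\le N .
$$
The expression inside the absolute value is increasing in $w_1$. Evaluated at $t_0+\beta_0Ns-1$, it tends to $-\infty$ in probability as $N'\to\infty$. We may thus choose $N'=N'(N)$ such that $w_1\ge t_0+\beta_0Ns-1$ with probability at least $1-1/N$. As $N\to\infty$, the error on the logit of the first group is then
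$$
w_1+w_2-t_0\ge N\big[(1-\mu)(\beta_0\mu-1)+o_{\P}(1)\big].
$$
In this group, $\phi_i(x)\sim(1-\mu)x$ as $x\to+\infty$. Hence $D$ is at least of order $N^2$ with probability tending to one, while $d_2+B=O(N)$.

\paragraph{Remainder.}
Take $p=1$ and $x_i=R=1$, and let $n\to\infty$ with $(w_0,\Lambda)$ equal to $(0,1)$, $(1,n^{1/4})$ or $(1,n^{3/4})$. We drop the index $i$. Then $h=1/(ns+\Lambda)$, $k=nsh\to1$, $d_2=k^2$, $\beta=\bar\beta=\Lambda hw_0\to0$ and $B=k\beta^2/h$. Up to factors tending to one, the three terms of $n\mathcal R$ are $h$, $\beta$ and $\beta^3/h$. They dominate respectively in the three cases.

Here $z=h\sum_i\varepsilon_i-\beta$, and the error $\hat\Delta=\hat w_\lambda-w_0$ solves $k\phi'(\hat\Delta)/s+(1-k)\hat\Delta=z$. We have $\phi(x)/s=x^2/2+\vartheta x^3/6+O(x^4)$, and $\phi(x)/s=x^2/2-x^4/48+O(x^6)$ if $w_0=0$. We invert the equation for $z$ in a fixed neighborhood of zero, uniformly in $k\in[0,1]$, and obtain
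$$
\frac{D}{ns}-\frac{z^2}2=
\begin{cases}
\big(\frac k{12}-\frac1{48}\big)z^4+O(z^6)&\mbox{if }w_0=0,\\[1mm]
\vartheta\big(\frac16-\frac k2\big)z^3+O(z^4)&\mbox{if }w_0=1.
\end{cases}
$$
By Hoeffding's inequality, $z$ leaves this neighborhood with a probability exponentially small in $n$. Since $z$ is bounded and $|\hat w_\lambda|\le n$, this event has an exponentially small effect on expectations.

We have $ns\,\E z^2=d_2+B$. If $w_0=0$, then $\E z^4\sim3h^2$ and $\E z^6=O(h^3)$. If $w_0=1$, then $\E z^3=-\beta^3-3k\beta h+O(h^2)$ and $\E z^4=O(\beta^4+h^2)$. In the three cases, $\E D-\frac12(d_2+B)$ is therefore equivalent to
$$
\tfrac3{16}h,\qquad\vartheta\beta,\qquad\tfrac13\vartheta\beta^3/h,
$$
where $\vartheta=1-2\sigma(1)\neq0$. This proves (c).

\section{Concentration inequalities}
\label{app:conc}

We need a deviation bound for smooth functions of $\xi$ that takes the variances $s_k$ into account. It follows from the entropy method for Bernoulli variables, in the spirit of Bobkov and Ledoux~\cite{bl}. Write ${\rm Ent}(Y)=\E Y\log Y-\E Y\log\E Y$. We use the sub-additivity of entropy~\cite[Chapter 4]{blm}: if $Y$ is a positive function of independent variables, then ${\rm Ent}(Y)\le\sum_k\E\,{\rm Ent}_k(Y)$, where ${\rm Ent}_k$ integrates the $k$-th variable only.

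\begin{proposition}
\label{prop:conc}
Let $P:\rb^n\to[0,\infty)$ be of class $C^2$, with $|v'^\top P''(v)v'|\le\|v'\|_s^2$ for all $v,v'$. For $1\le u\le1/h$, with probability at least $1-2e^{-u}$,
$$
|P(\xi)-\E P(\xi)|\le16\sqrt{(\E P(\xi)+hd_2)\,u}+78\,u .
$$
\end{proposition}
\begin{proof}
Since $0\le P(v)+tP'(v)^\top v'+\frac{t^2}2\|v'\|_s^2$ for all $t$, we have $(P'(v)^\top v')^2\le2P(v)\|v'\|_s^2$. It follows that $\Psi=(hd_2+P)^{1/2}$ satisfies
$$
|\Psi'(v)^\top v'|\le\|v'\|_s,\qquad|v'^\top\Psi''(v)v'|\le(hd_2)^{-1/2}\|v'\|_s^2 .
$$
Let $Z=\Psi(\xi)$, and let $\delta_k$ be the absolute change in $Z$ when $y_k$ is flipped. The flip adds $\pm Ke_k$ to $\xi$, so $\delta_k\le\sqrt{\nu_k}\le\sqrt h$. Write $\Psi'(\xi)=Sv$, where $\|v\|_s\le1$. Taylor's formula gives $\delta_k\le|(KSv)_k|+\frac12\nu_k(hd_2)^{-1/2}$. By \eq{contract} and $\sum_ks_k\nu_k^2\le hd_2$, we get $\sum_ks_k\delta_k^2\le9/4$.

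By Jensen's inequality, ${\rm Ent}_k(e^{tZ})$ is at most the covariance of $tZ$ and $e^{tZ}$ with respect to $y_k$. This covariance is at most $s_kt^2\delta_k^2e^{|t|\delta_k}e^{tZ}$, for either value of $y_k$. Hence, for $|t|\le h^{-1/2}$,
$$
{\rm Ent}(e^{tZ})\le\tfrac{9e}4\,t^2\,\E e^{tZ}\le7t^2\,\E e^{tZ}.
$$
This means that the derivative of $t\mapsto t^{-1}\log\E e^{tZ}$ is at most $7$. Integrating from zero gives $\log\E e^{t(Z-\E Z)}\le7t^2$ on the same range.

Letting $t\to0$ shows that ${\rm var}(Z)\le14$. Taking $t=\pm\sqrt u$ shows that $|Z-\E Z|\le8\sqrt u$ with probability at least $1-2e^{-u}$. On this event,
$$
|P(\xi)-\E P(\xi)|=|Z^2-\E Z^2|\le16\sqrt u\,\E Z+64u+14,
$$
and we conclude with $\E Z\le(hd_2+\E P(\xi))^{1/2}$.
\end{proof}

\end{document}
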